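# The Simplex Adjacency Graph of a Polytope Determines Its Feasible Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Simplex Adjacency graph of a linear optimization model records which feasible bases are one pivot apart. We ask what can be recovered from this graph when it carries neither labels nor signs. For every polytope, described with one inequality per facet, we show that the graph determines the family of feasible bases up to a renaming of the variables. This extends the theorem of Blind and Mani from simple polytopes to arbitrarily degenerate ones. An isomorphism can interchange the rows and columns of the tableaus only on Cartesian factors that are bipyramids over simplices. We also determine exactly when two combinatorial types of polytopes can have the same graph. They may differ only in Cartesian factors that are flow polytopes of series-parallel networks with the same cycle matroid. This first happens in dimension five.

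*Key words:* Simplex Method, Degeneracy Graphs, Reconstruction of Polytopes, Matroids

## 1. Introduction

Degeneracy graphs were introduced to describe what the Simplex method sees of a degenerate model; see Gal, Kruse, Zörnig [6]. Sierksma and Tijssen [14] consider all feasible bases at once, in the Simplex Adjacency (SA-) graph. They show that transposing tableaus produces isomorphisms between graphs that belong to different models. This raises the question of which isomorphisms exist, and so of how much an SA-graph knows about its model.

The answer is known in two extreme cases. Without degeneracy, the SA-graph is the graph of a simple polytope. It determines the face lattice among simple polytopes, by a theorem of Blind and Mani [2]. Kalai [9] gave a short proof, and Yang [15] extended the theorem to shellable spheres. If there is only one vertex, the SA-graph is the basis graph of a matroid. It determines the matroid up to loops, coloops and duality of components; see Holzmann, Norton, Tobey [7], and also [10,12]. For non-simple polytopes the ordinary graph is not enough. It suffices when there are at most two degenerate vertices, but may fail when there are three [4]. Joswig [8] reconstructs any polytope when the edge-labeled vertex figures are supplied as well.

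This paper answers the question for all polytopes that are described with one inequality per facet. The unlabeled, unsigned SA-graph always determines the family of feasible bases, and in particular the dimension and the number of facets (Theorem 5). It also determines the face lattice, except that some flow polytopes of series-parallel networks cannot be told apart. Theorem 7 describes this ambiguity completely. The proofs use Kalai's counting argument and the local structure of basis graphs from [7,10].

## 2. Rows and Columns in Simplex Adjacency Graphs

Let $P=\{Ax\le b;\ x\ge0\}$ be a constraint collection in $R^n$, $n\ge1$, and let $E$ be its set of variables, slacks included. Each $e\in E$ is an affine function $x_e$ on $R^n$. Constant variables are discarded, and linear dependence refers to these functions, constant terms included. The feasible region $pol(P)$ is always assumed to be **nonempty and bounded**. We call $P$ *minimal* if $pol(P)$ has dimension $n$ and the variables correspond one-to-one to its facets. The SA-graph of a polytope is that of a minimal collection describing it.

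We name a feasible basis by its *nonbasic* variables. So a *node* is a set $N$ of $n$ independent variables that vanish at a vertex $v(N)$. Two nodes are adjacent in $SA(P)$ if they differ in one element. For $i\notin N$, the tableau of $N$ contains the row

$$x_i=x_i(v(N))-\sum_{j\in N}t_{ij}x_j .$$

The pair $(i,j)$ is a *pivot* if $N-j+i$ is a node, and its sign is that of $t_{ij}$. The row and its pivots are *degenerate* if $x_i(v(N))=0$. The pivots at $N$ are the edges of a bipartite *pivot graph*. The set $C(i,N)$ consists of $i$ and all $j$ for which $(i,j)$ is a pivot.

Let $St(\sigma)$ be the set of nodes that contain $\sigma$. The *column* of the edge from $N$ to $N-j+i$ is the clique $St(N-j)$. Its *row* is the clique of nodes contained in $N+i$.

The variables that vanish at a vertex $v$ form a matroid, whose bases are the nodes of $v$. Its connected components are the *blocks* at $v$. They are also the components of the graph of degenerate pivots at any node of $v$, isolated nonbasic variables included. For a block $S$ with $|S|>1$ and a node $N$ of $v$, the nodes $(N\setminus S)\cup I$, with $I$ a basis of $S$, form a *cell*. Every degenerate edge lies in one cell, and that cell contains its whole row.

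If $P$ is minimal, the cone of $pol(P)$ at $v$ is a product of pointed, full-dimensional cones, one for each block. So every 1-face at $v$ is a *ray* of exactly one block. A variable *stops* the ray if it vanishes at the far end but not at $v$.

**Theorem 1** *The following assertions hold.*

(a) *Every column splits into two nonempty sides. The nodes of a side have the same vertex, and the positive edges are those between the sides. Every nonempty $St(\sigma)$ is connected by positive edges.*

(b) *A triangle lies either in a row or in a column. Two triangles on one edge are of the same kind iff their third nodes are adjacent. Opposite edges of an induced 4-cycle exchange the same two variables.*

(c) *If row $i$ is degenerate at $N$, then $C=C(i,N)$ is the support of a linear relation. If $c\in C$ and a node $N_1$ contains $C-c$, then row $c$ is degenerate at $N_1$ and $C(c,N_1)=C$. If $P$ is minimal, then $|C|\ge4$.*

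(d) *Let $P$ be minimal. Call two rays of a block linked if they span a 2-face of its cone and some variable of the block is positive on both. Any two rays of a block are joined by a chain of linked rays.*

**Proof.** (a) The variables of $N-j$ vanish on a line, which meets $pol(P)$ in a bounded interval, possibly a point. A node of the column arises by adding a variable that is not constant on the line and has a zero in the interval. The increasing ones vanish at one end and the decreasing ones at the other, and both kinds occur. These are the sides. The set $St(\sigma)$ is itself an SA-graph, so it is connected [14, Theorem 2]. As in [14, Theorem 1], a negative edge can be replaced by two positive ones, through the other side.

(b) The first two claims hold for any family of $n$-sets. If $N-j+i$ and $N-j'+i'$ are not adjacent, their only possible common neighbor at distance two from $N$ is $N-j-j'+i+i'$.

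(c) Every nonzero entry of a degenerate row is a pivot, and the row is an identity on $R^n$. If $P$ is minimal, the relation has at least two terms of each sign. Otherwise some variable would be redundant or would vanish on $pol(P)$.

(d) The vertices of a polytope outside a facet induce a connected graph. Apply this to a cross-section of the cone. It shows that the rays on which a given variable is positive lie in one class of chained rays. Different classes therefore have disjoint supports. The rays span the space of the cone, so a second class would disconnect the block. ∎

For families on disjoint sets, let $\mathcal F*\mathcal G=\{F\cup G: F\in\mathcal F,\ G\in\mathcal G\}$. We call $W\subseteq E$ a *factor* if the family of nodes is $\mathcal F*\mathcal G$, with $\mathcal F$ on $W$ and $\mathcal G$ on $E\setminus W$. By Theorem 1(c), whether a variable vanishes at $v(N)$ then depends only on the part of $N$ in its own factor. So $pol(P)$ is combinatorially a Cartesian product of two of its faces.

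## 3. Perturbations in Simplex Adjacency Graphs

In this section the collections need not be minimal. A linear order of the nodes is *good* if, for every $\sigma$, each node of $St(\sigma)$ but the first has an earlier neighbor in $St(\sigma)$.

**Theorem 2** *Let $y_e=x_e+\varepsilon_e$, with $\varepsilon$ generic and sufficiently small, and let $Q=\{y\ge0\}$ be nonempty. Then $Q$ is a simple polytope whose nodes are nodes of $P$. For every face of $Q$, some good order of $SA(P)$ begins with the nodes of that face.*

**Proof.** For every set $N$ of $n$ variables with independent linear parts, feasible or not, let $p_N$ be the common zero of the $y_e$, $e\in N$. By genericity no other $y_e$ vanishes there. Choose a linear function $\ell$ that separates these points and is smaller at the vertices of the given face than at the other vertices of $Q$. For a small generic $\delta>0$ put

$$\psi=\sum_{e\in E}\max(0,-y_e)+\delta\ell ,$$

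and order the sets $N$ by $\psi(p_N)$.

The sum is zero at the vertices of $Q$. As $\varepsilon\to0$, it tends to zero for the nodes of $P$ and stays away from zero for the infeasible sets. So the nodes of $P$ form an initial segment, which begins with the given face.

The function $\psi$ is convex, and it tends to infinity in every direction because $pol(P)$ is bounded. Let $N$ be a node of $St(\sigma)$ other than the first. Then $p_N$ is not a local minimum of $\psi$ on the flat $y_\sigma=0$. Near $p_N$, $\psi$ is a sum of functions of the single coordinates $y_j$, $j\in N$. Hence it decreases along one of the two half-lines of some coordinate $j\in N\setminus\sigma$. It keeps decreasing until the half-line meets a new hyperplane $y_i=0$, which must happen. The set $N-j+i$ precedes $N$, so it is a node. ∎

**Theorem 3** *Let $\varphi:SA(P)\to SA(P')$ be an isomorphism that maps columns onto columns. Then there is a bijection $\lambda$ between the variables that occur in nodes such that $\varphi(N)=\lambda(N)$ for all $N$.*

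**Proof.** Every node lies in exactly $n$ columns, so $n$ is the same for both collections. We first use Kalai's count [9]. Given an order, let $u(N)$ be the number of columns in which $N$ comes first. There are $2^{u(N)}$ sets $\sigma\subseteq N$ for which $N$ has no earlier neighbor in $St(\sigma)$. So $\sum_N2^{u(N)}$ is at least the number of sets contained in a node, with equality iff the order is good. By Theorem 2 good orders exist for both collections, so they are the orders that minimize this sum. The sum depends only on the columns. Hence $\varphi$ maps good orders to good orders.

Let $\Gamma$ be the cycle of nodes of a 2-face of a perturbation $Q$. It is an induced cycle of $SA(P)$. Take a good order that begins with $\Gamma$. Let $N$ be the last node of $\Gamma$, with neighbors $N_1,N_2$ on $\Gamma$. These lie in different columns of $N$, so $\rho=\varphi(N)\cap\varphi(N_1)\cap\varphi(N_2)$ has $n-2$ elements. The nodes of $St(\rho)$ that precede $\varphi(N)$ induce a connected graph. They lie on the induced path $\varphi(\Gamma-N)$ and include both of its ends. Therefore $\varphi(\Gamma)\subseteq St(\rho)$.

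For any node $N$ and $j\in N$, define $\lambda_N(j)\in\varphi(N)$ by $\varphi(St(N-j))=St(\varphi(N)-\lambda_N(j))$. Consider a positive edge from $N$ to $N_1=N-j+i$, and let $k\in N-j$. Both nodes belong to one perturbation. Indeed, take $\varepsilon_e=0$ on $N$, take $\varepsilon_i>0$ tiny, take the other $\varepsilon_e$ small but much larger, and then make $\varepsilon$ generic. For the 2-face defined by $N-j-k$, the previous paragraph gives

$$\varphi(N)-\lambda_N(j)-\lambda_N(k)=\rho=\varphi(N_1)-\lambda_{N_1}(i)-\lambda_{N_1}(k).$$

Since $\varphi(N)-\lambda_N(j)=\varphi(N_1)-\lambda_{N_1}(i)$, we get $\lambda_N(k)=\lambda_{N_1}(k)$. By Theorem 1(a), $\lambda(k)=\lambda_N(k)$ does not depend on $N$. The same construction for $\varphi^{-1}$ gives the inverse of $\lambda$. ∎

A triangle in a column has an even number of positive edges, and a triangle in a row has an odd number. So Theorem 3 applies to every isomorphism that preserves signs. Without signs, rows and columns may be confused, and the next two sections deal with this.

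## 4. Matroids in Simplex Adjacency Graphs

A *network* $H$ will be a two-terminal series-parallel network with terminals $s,t$. We speak of its points and arcs, and direct the arcs from $s$ towards $t$. The following properties follow by induction over the series and parallel compositions; see Duffin [5].

- Every $s$–$t$ path is directed.
- Every cycle consists of two directed paths with common ends.
- An entering and a leaving arc at an inner point lie on a common $s$–$t$ path.
- The graph $H+st$ has no $K_4$ minor.

The *flow polytope* $F(H)$ consists of the unit flows from $s$ to $t$. Its vertices are the $s$–$t$ paths.

We use two results on matroids; see also Oxley [11].

**(M1)** (Crapo [3]) A set of hyperplanes is a *linear subclass* if, whenever two of them meet in a flat of corank two, it contains all hyperplanes through that flat. For every linear subclass there is an extension of the matroid, of the same rank, by an element $g$ that is spanned by exactly these hyperplanes.

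**(M2)** (Bixby [1] and Seymour [13], with the excluded minor theorem for series-parallel matroids) Let $g$ be an element of a connected matroid with at least two elements. Suppose that no minor containing $g$ is $U_{2,4}$ or $M(K_4)$. Then the matroid is the cycle matroid of $H+g$, where $H$ is a network and $g$ joins its terminals.

Let $D$ be a connected matroid of rank $r$ on $S\subseteq E$, with $|S|\ge2$, and let $\tau\subseteq E\setminus S$. The family of all sets $\tau\cup I$, with $I$ a basis of $D$, is called *matroidal* if it consists of nodes and is closed under the pivots $(i,j)$ with $i,j\in S$.

**Theorem 4** *Let $\mathcal F$ be a matroidal family whose nodes do not all have the same vertex. Then there is a 2-connected network $H$ with arc set $S$ for which the following assertions hold.*

(a) *The sets $S\setminus I$ are the spanning trees of $H$. The variables of $S$ that are positive at $v(\tau\cup I)$ form the $s$–$t$ path of the tree $S\setminus I$.*

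(b) *On the flat $x_\tau=0$, the degenerate rows $i\in S$ of the nodes of $\mathcal F$ give at least $|S|-r-1$ independent linear relations.*

(c) *For $j\in I$, the column $St(\tau\cup I-j)$ has nodes of $\mathcal F$ on both sides.*

**Proof.** We work on the flat $x_\tau=0$.

(a) Call a circuit of $D$ *flat* if its variables are linearly dependent. The fundamental circuit of $i$ with respect to $I$ is flat iff $i$ vanishes at $v(\tau\cup I)$.

Let $C_1,C_2$ be flat circuits whose union has nullity two in $D$. Then every $D$-basis of $C_1\cup C_2$ spans this union linearly. If $C_3\subseteq C_1\cup C_2$ is a circuit and $c\in C_3$, extend $C_3-c$ to such a basis, and then to a node. There $c$ vanishes, so $C_3$ is flat.

Thus the complements of the flat circuits form a linear subclass of the dual matroid $D^*$. Let $L$ be the extension given by (M1). The fundamental circuit of $g$ with respect to $S\setminus I$ consists of $g$ and the variables of $S$ that are positive at $v(\tau\cup I)$. Some circuit is not flat, so $g$ is not a loop and $L$ is connected.

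Consider a minor of $L$ on a set $R+g$, obtained by contracting an independent set $X$ and deleting a coindependent set. Each basis $T\subseteq R$ of the minor gives the node $\tau\cup(S\setminus(X\cup T))$. The fundamental circuit of $g$ in the minor shows which variables of $R$ are positive there.

For $U_{2,4}$ this gives three nodes in one column with three different vertices, contrary to Theorem 1(a). For $M(K_4)$, let the points be $s,t,a,b$, with $g=st$. The nodes obtained lie in a face of dimension at most two. All trees that contain the path $sat$ give the same vertex. Single exchanges lead from such trees to trees with the paths $sbt$, $sabt$ and $sbat$. So that vertex has three neighbors in the face, which is impossible. Now (M2) gives $H$, and $H$ is 2-connected because $D$ is connected.

(b) The arcs at an inner point form a minimal cut that does not separate $s$ from $t$, hence a flat circuit. There are $|S|-r-1$ inner points. Their relations are independent, because in any set of inner points, the first one in topological order has an entering arc that meets none of the others.

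(c) In the relation of an inner point, an entering and a leaving arc have opposite signs, as one sees at the vertex of a path through both. So all leaving arcs have the same sign, and so do all entering arcs.

Let $\gamma$ be the fundamental cycle of $j$, and let $\pi$ be the $s$–$t$ path of the tree. If they share an arc, the column has a nondegenerate pivot within $\mathcal F$, and we are done. Otherwise they share at most one point. So one of the two common ends of the directed paths that form $\gamma$ is not on $\pi$. Along the line of the column, all arcs at this point stay zero, except the two arcs of $\gamma$. By the relation, these two move in opposite directions. ∎

## 5. Transposition in Simplex Adjacency Graphs

We start with an example. For $k\ge2$, the bipyramid over a $k$-simplex is described by

$$u_0-w_0=u_1-w_1=\dots=u_k-w_k,\qquad \sum_{i=0}^k(u_i+w_i)=1,\qquad u,w\ge0 .$$

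Its family $\mathcal B_k$ of nodes contains the two *polar* sets $\{u_0,\dots,u_k\}$ and $\{w_0,\dots,w_k\}$. The other members are the sets that contain one pair $\{u_i,w_i\}$ fully, omit one pair, and contain one variable of each remaining pair. Every member has a connected pivot graph.

The family $\mathcal B_k$ is closed under taking complements. Complementation is therefore an automorphism of the SA-graph, and it interchanges rows and columns. A factor that carries a family $\mathcal B_k$ is called a *bipyramid factor*. There are no other examples, in the following sense.

**Theorem 5** *Let $P$ and $P'$ be minimal. Every isomorphism $\varphi:SA(P)\to SA(P')$ has the form*

$$\varphi(N)=\lambda(N\,\triangle\,W),$$

*where $\lambda$ is a bijection between the variables and $W$ is a possibly empty union of disjoint bipyramid factors of $P$. In particular, $\lambda$ maps the feasible bases of $P$ onto those of $P'$.*

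**Proof.** We use $\varphi$ to regard $P$ and $P'$ as two structures on one graph. An edge is *transposed* if it lies in a triangle whose kind differs in $P$ and $P'$. By Theorem 1(b), its $P$-row is then its $P'$-column and vice versa, and all edges of these cliques are transposed. So in a component of a pivot graph, and hence in a cell, either all edges are transposed or none is.

A transposed edge is *double* if it is degenerate in both collections. Every transposed cell has a double edge, because its rows have at least four nodes and are columns of the other collection. A transposed triangle lies in a column of one of the collections, so it has an edge that is degenerate there. Hence, if some edge is transposed, both collections have transposed cells.

*Step 1: a transposed cell is matroidal in the other collection.* Let $Y=\{\sigma\cup I\}$ be a transposed cell of $P$, with block $S$ and matroid $M$. Fix a basis $I_0$. Two pivots of $Y$ at $\sigma\cup I_0$ share a row (column) in $P$ iff they share a column (row) in $P'$. So there are an injection $\mu$ of $S$ into the variables of $P'$ and a set $\tau$ such that

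$$\varphi(\sigma\cup I)=\tau\cup\mu(S\setminus I)$$

for $I_0$ and its neighbors. By symmetric basis exchange, a basis at distance $d\ge2$ from $I_0$ lies on an induced 4-cycle whose other nodes have distances $d-1,d-2,d-1$. By Theorem 1(b) and induction, the formula holds for all $I$.

Since $Y$ contains the $P$-rows of its edges, it is closed under all $P'$-pivots in columns of $\mu(S)$. So $Y$ is matroidal in $P'$, with matroid $M^*$.

*Step 2: the double pivots at a node form a matching.* Let $f$ be a double edge at $N$, with cells $Y$ in $P$ and $Y'$ in $P'$. In the graph of double pivots at $N$, let the component of $f$ have $a$ nonbasic and $b$ basic variables of $P$. In $P'$ these numbers are interchanged.

We need a bound on graphs. A simple graph without triangles and without a $K_4$ minor, on $\nu\ge3$ points, has at most $2\nu-4$ arcs. This follows by repeatedly deleting a point of degree at most two.

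Suppose first that $Y$ has more than one $P'$-vertex. By Theorem 4, $M$ is the cycle matroid of a network $H$, and $N\cap S$ is a spanning tree with some $s$–$t$ path $\pi$. By Theorem 1(c), $H$ has girth at least four. The double pivots of $Y$ at $N$ are those that remove a tree arc outside $\pi$. So the component of $f$ is a component of the cycle matroid of $H/\pi$, of rank $a$ and size $a+b$. In $H$ it is a bridge of $\pi$, that is, a component of $H-V(\pi)$ with $a$ points, together with its arcs to $\pi$.

The bridge has exactly two attachments on $\pi$, and one of its own points separates them within the bridge. Otherwise $H+st$ would have a $K_4$ minor. Cutting at this point gives two graphs with $\nu_1+\nu_2=a+3$ points. Each has at most $2\nu_i-3$ arcs, with equality only for $\nu_i=2$. Hence

$$b\le a,\quad\text{with equality only if } a=b=1.\tag{1}$$

Suppose next that $Y$ has a single $P'$-vertex. Then $Y\subseteq Y'$, and $M$ has rank $a$ and size $a+b$. The cell $Y'$ contains the $P$-columns of its edges, and one of these follows a ray of $S$. So $Y'$ has more than one $P$-vertex, and (1) with the roles reversed gives $a\le b$. Moreover, $M$ is a minor of the series-parallel matroid that $Y'$ defines in $P$. So $M$ is the cycle matroid of a graph on $a+1$ points with girth at least four and no $K_4$ minor. This gives $a+b\le2a-2$, a contradiction.

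So the first case holds for $Y$, and by symmetry for $Y'$. Thus $a=b=1$.

*Step 3: the block of a transposed cell.* Since $H$ is 2-connected, it is a parallel composition of at least two networks, each an arc or a series composition. Each series composition is a bridge of a path through another part. By Step 2 it is a path of two arcs. Single arcs are excluded by the girth. So $H=K_{2,k}$ with $k\ge2$.

Therefore $S$ consists of $k$ pairs. A basis has one *full* pair and one variable of each other pair, and the circuits are the unions of two pairs. The double pivots are the exchanges within the pairs that are not full.

The planes spanned by the pairs meet pairwise in lines, and any three span a space of dimension four. So they contain a common nonzero function $\zeta$. The same description applies to $Y'$, so the $P$-column of a double edge has two different vertices. Hence the two variables of a pair lie on the same side of this column, along which $\zeta=0$. After positive scaling, we may name the pairs so that

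$$u_i-w_i=\zeta\qquad(i=1,\dots,k).$$

The cone of $S$ has $k$ *equatorial* rays $R_i$, on which only $u_i=w_i$ is positive. It also has two *polar* rays: $R^+$, on which all $w_i$ vanish, and $R^-$, on which all $u_i$ vanish. If pair $m$ is full, the following holds.

(∗) The column of $u_m$ leaves $Y$ iff all other nonbasic variables of $S$ outside pair $m$ are $w$'s, and it then follows $R^+$. The same holds for $w_m$, the $u$'s and $R^-$.

*Step 4: the variables that stop the rays.* Take a node $N$ of $Y$ with full pair $m$, and let $i\ne m$. Let $Y'$ be the $P'$-cell of the double pivot in pair $i$. Seen in $P$, it involves a set $S'$ of $k'$ pairs. One of them, $\{p,q\}$, is basic and positive at $N$. The others carry the double pivots of $Y'$ at $N$. The ray $R_i$ is stopped exactly by $p$ and $q$.

Apply (∗) to $Y'$. Double pivots of $Y'$ lead from $N$ to a unique node $N_p$ at which row $p$ has a pivot $(p,y)$ with $y\notin S'$. Any one further double pivot of $Y'$ destroys this pivot. But a degenerate pivot whose row has a zero in column $y$ does not change the line of that column. So all $k'-1$ double rows have a nonzero entry in column $y$.

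For the row of pair $i$, this means that $y$ lies in pair $m$. Consequently all these rows belong to the block $S$. Hence $k'\le k$, and by symmetry $k'=k$. So $S'$ consists of $\{p,q\}$ and the pairs of $S$ other than $m$. In particular, at $N$ the rows of $S'$ have pivots in columns of $S$ only.

The pivot $(p,y)$ is nondegenerate, so it follows a polar ray, and by (∗) only one $y$ is possible. Thus each polar ray of $Y'$ is stopped by exactly one variable of $P'$. By symmetry, $R^+$ is stopped by a single variable $w_0$, and $R^-$ by a single variable $u_0$. The nodes $N_p$ and $N_q$ differ in all pairs other than $m$, so they lead to different polar rays. Therefore $\{p,q\}=\{u_0,w_0\}$, for every $i$ and $m$.

*Step 5: the bipyramid.* Let $v$ be the vertex of $Y$, let $v_i$ be the far end of $R_i$, and put $W=S\cup\{u_0,w_0\}$. On the flat $x_\sigma=0$, the points $v,v_1,\dots,v_k$ span the hyperplane $\zeta=0$. Both $u_0$ and $w_0$ vanish at all $v_i$ and are positive at $v$. At the end of $R^+$ we have $w_0=0<u_0$. So, after positive scaling, $u_0-w_0=\zeta$ on the flat.

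The inequalities of $W$ now define a bipyramid on the flat. Its vertices are $v$ and the ends of the $k+2$ rays. These lie in $pol(P)$, so the bipyramid is the face $x_\sigma=0$. By Step 4, a variable outside $W$ that vanishes at one of these vertices vanishes at $v$, and is therefore spanned by $\sigma$. Hence $St(\sigma)=\{\sigma\}*\mathcal B_k$, and all its edges are transposed.

*Step 6: the bipyramid is a factor.* Choose $Y$ with $k$ as large as possible. The block at $v_i$ that contains $W\setminus\{u_i,w_i\}$ is transposed, so it contains nothing else. It follows that $u_0-w_0=\zeta$ on all of $R^n$.

Let $\Sigma$ be the family of all $\sigma_1$ such that $\sigma_1\cup I$ is a node for one, and then every, basis $I$ of $M$. It is connected by Theorem 1(a). Let $\sigma_1\in\Sigma$ be adjacent to $\sigma$. The nodes $\sigma_1\cup I$ form a copy of $Y$, joined to $Y$ by induced 4-cycles. By Theorem 1(b) its edges are transposed, and by the choice of $k$ it is a whole cell.

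By Step 4, the pivot from $\sigma$ to $\sigma_1$ lies in no $P$-row of $S'$. So in $P'$ it leaves the basis of the block of $Y'$ untouched, and it can be made at every node of $Y'$. By Theorem 1(b) it replaces $\sigma$ by $\sigma_1$ at each of them. Hence $u_0$ and $w_0$ also stop the equatorial rays for $\sigma_1$. It follows that $St(\sigma_1)=\{\sigma_1\}*\mathcal B_k$ for all $\sigma_1\in\Sigma$, with all edges transposed.

The same argument applies to the cells at $v_1,\dots,v_k$. So $\Sigma*\mathcal B_k$ contains every node that contains a non-polar member of $\mathcal B_k$. By Step 5 it also contains all nodes of the polar vertices.

It remains to consider a nondegenerate pivot at a polar node, in a column $y\in\sigma$, where $\sigma\in\Sigma$. No variable spanned by $\sigma$ decreases along this column. So column $y$ also has a nondegenerate pivot $(z,y)$ at $\sigma\cup I$, and $\sigma-y+z\in\Sigma$. The variable $z$ is positive at the polar vertex. Hence the given pivot leads to a polar vertex of $\sigma-y+z$. Thus $\Sigma*\mathcal B_k$ is closed under pivots, and is the family of all nodes.

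Complementation on $W$ is now an automorphism $\theta$ of $SA(P)$. It changes the kind of exactly those triangles that exchange variables of $W$. So $\varphi\theta$ transposes fewer edges than $\varphi$, and none within $W$. Repeating this, we reach an isomorphism without transposed edges, to which Theorem 3 applies. ∎

Both assumptions on the collections are needed. A triangle and a segment with one repeated constraint both have SA-graph $K_3$. The orthants of all dimensions have a single node.

## 6. Vertices in Simplex Adjacency Graphs

The feasible bases do not always reveal which of them share a vertex. Take a triangle whose sides consist of 2, 2 and 3 parallel arcs.

- With the ends of the triple side as terminals, the flow polytope is the threefold pyramid over a square, which has 7 vertices.
- With the ends of a double side as terminals, it is the twofold pyramid over a triangular prism, which has 8 vertices.

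Both polytopes have dimension 5 and 7 facets. In both, the feasible bases are the 16 spanning trees. We show that every ambiguity is of this kind.

Call $W\subseteq E$ an *exchange set* if, for every node $N$ and every $e\in W\setminus N$, the set $C(e,N)$ is contained in $W$ and is contained in no node. A union of exchange sets is an exchange set.

Let $W$ be an exchange set, let $N,N_1$ be nodes, and let $e\in W\cap(N_1\setminus N)$. Then some pivot at $N$ exchanges $e$ with an element of $W\cap(N\setminus N_1)$. Repeating this gives a node that agrees with $N$ outside $W$ and contains $N_1\cap W$. By symmetry $|N\cap W|=|N_1\cap W|$. So $W$ is a factor, and the sets $N\cap W$ are the bases of a matroid.

**Theorem 6** *Let $P$ and $P'$ be minimal collections with the same variables and the same nodes. Suppose that $i$ vanishes at the vertex of a node $N_0$ in $P$ but not in $P'$. Then $i$ lies in an exchange set.*

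**Proof.** Geometric terms refer to $P$ unless $P'$ is named. The set $C=C(i,N_0)$ is dependent in $P$, so it lies in no node. It is independent in $P'$, so its variables vanish together at no vertex of $P'$.

Among the blocks at all vertices, choose a maximal one $S$ that contains $C$. Let $M$ be its matroid, of rank $r$. Let $\Sigma$ be the connected family of all $\sigma$ such that $\sigma\cup I$ is a node for the bases $I$ of $M$. Write $v_\sigma$ for the vertex of these nodes, and $O_\sigma$ for the variables outside $S$ that vanish there. By maximality $S$ is a block at every $v_\sigma$, so $\sigma$ spans $O_\sigma$.

In $P'$, the family $\{\sigma\cup I\}$ is matroidal and has more than one vertex. So Theorem 4 applies to it, and in particular $M$ is binary. The rows of $S$ have no pivots in $\sigma$, so the relations of Theorem 4(b) hold on the whole space. Thus

$$\text{in }P',\ S\text{ spans a space of dimension at most }r+1.\tag{2}$$

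*Step 1: all rays of $S$ at $v_\sigma$ are stopped by the same set $Z_\sigma$.* Let $K\subseteq S$ be independent of size $r-2$, and put $\rho=\sigma\cup K$. The hyperplanes of $M$ through $K$ are lines through $v_\sigma$ in the plane $x_\rho=0$. There are at most three of them, and at most two carry a ray.

Suppose that there are three, and that the line of $a\in S$ carries a ray stopped by $z$. By Theorem 4(c), $z$ vanishes in $P'$ at some node $\rho+a+b$ with $b\in S$. If row $z$ has a nonzero $P'$-entry in column $a$, then $\rho+b+z$ is a node. Otherwise $z$ is, in $P'$, a multiple of $b$ modulo $\rho$. Then $\rho+c+z$ is a node, where $c$ defines the third line. In both cases a second line carries a ray stopped by $z$.

So linked rays are stopped by the same variables, and Theorem 1(d) proves the claim. The argument also shows that the hyperplanes of $M$ that carry no ray form a linear subclass.

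Call $J\subset S$ a *ray set* if it consists of $r-1$ independent variables that vanish on a ray of $S$. The face $x_\sigma=0$ is a pyramid with apex $v_\sigma$. The set $St(\sigma)$ consists of the nodes $\sigma\cup I$ and the nodes $\sigma\cup J+z$, with $J$ a ray set and $z\in Z_\sigma$. At the latter, the vanishing variables outside $S$ are $O_\sigma\cup Z_\sigma$.

*Step 2: the rows of $Z_\sigma$ persist.* For $z\in Z_\sigma$, let $A(\sigma,z)$ be the set of $y\in\sigma$ with $\sigma-y+z\in\Sigma$. By Theorem 4(c), row $z$ is $P'$-degenerate at some node $\sigma\cup I$, and has a pivot in a column of $I$. Put $A^+=A(\sigma,z)+z$. Theorem 1(c), applied in $P'$, gives the following.

(∗∗) If $c\in A^+$ and $\sigma_1\in\Sigma$ contains $A^+-c$, then $c\in Z_{\sigma_1}$ and $A(\sigma_1,c)=A^+-c$.

*Step 3: inner and outer blocks.* A ray at $v_\sigma$ of a block other than $S$ is *inner* if an element of $Z_\sigma$ stops it, and *outer* otherwise. Let an inner ray lead to $\sigma_1=\sigma-y+z$, with $z\in Z_\sigma$. Then $y\in Z_{\sigma_1}$, so the reverse ray is inner. Since $\sigma\cup J+z=\sigma_1\cup J+y$, we have

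$$O_\sigma\cup Z_\sigma=O_{\sigma_1}\cup Z_{\sigma_1}.\tag{3}$$

An inner ray is never linked to an outer one. Otherwise choose $\sigma$ at this vertex so that columns $y$ and $y'$ follow the inner and the outer ray. Let $e\in O_\sigma$ be positive on both, and let $z\in Z_\sigma$ stop the first. Then $y\in A(\sigma,z)\subseteq\sigma-y'+e$. By (∗∗), $(z,y)$ is a nondegenerate pivot at $\sigma-y'+e$. But the line $x_e=0$ meets the 2-face only in $v_\sigma$, a contradiction. By Theorem 1(d), each block is therefore wholly inner or wholly outer.

Let $W_\sigma$ be the union of $Z_\sigma$ and the inner blocks. We show that it does not change along a ray, given by a column $y$ and leading to $\sigma_1$. Every other block stays within a block at $v_{\sigma_1}$. For any one such block, $\sigma$ can be chosen so that a column $y'$ follows one of its rays.

If the ray of $y$ is outer, then (∗∗) preserves every $z\in Z_\sigma$ and its set $A(\sigma,z)$. So inner blocks stay within inner blocks, and $W_\sigma\subseteq W_{\sigma_1}$. The reverse ray gives equality.

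If the ray of $y$ is inner, write $\sigma_1=\sigma-y+z$ with $z\in Z_\sigma$. Let $y'$ follow an outer ray, stopped by $z'\notin O_\sigma\cup Z_\sigma$. Applying (∗∗) to $\sigma-y'+z'$ shows that $\sigma_1-y'+z'\in\Sigma$. By (3), an inner ray is stopped by elements of $Z_{\sigma_1}$ only, so $y'$ follows an outer ray at $\sigma_1$. Thus outer blocks stay within outer blocks. The reverse ray and (3) give $W_\sigma=W_{\sigma_1}$.

So $W=S\cup W_\sigma$ does not depend on $\sigma$.

*Step 4: every node lies in $U=\bigcup_{\sigma\in\Sigma}St(\sigma)$.* The neighbors of $\sigma\cup I$ lie in $U$. It remains to consider a pivot $(e,y)$ with $y\in\sigma$ at a node $N=\sigma\cup J+z$.

Suppose that the pivot is degenerate. Then $e\in O_\sigma\cup Z_\sigma$. If $e\in O_\sigma$, then $\sigma-y+e\in\Sigma$. If $e\in Z_\sigma$, we claim that

$$y\in A(\sigma,z)\cup A(\sigma,e).\tag{4}$$

If not, then in $P'$ and modulo $\sigma-y$, the $r+1$ independent variables $J+z+e$ lie in the span of $S$. By (2) they span it. So all of $C$ vanishes at the $P'$-vertex of the new node, a contradiction. By (4), the new node contains a member $\sigma-y+z$ or $\sigma-y+e$ of $\Sigma$. Hence $U$ contains all nodes of every vertex that it meets.

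Suppose that the pivot is nondegenerate. No variable of $O_\sigma$ decreases along column $y$, so this column follows a ray at $v_\sigma$, leading to some $\sigma_1$. If that ray is outer, then $\sigma_1\cup J+z\in U$ is a node at the far end of the given pivot. If it is inner, then $v_\sigma$, $v_{\sigma_1}$ and $v(N)$ are pairwise adjacent. They are then all the vertices of the 2-face defined by $(\sigma-y)\cup J$, and the pivot leads to one of them. So $U$ is closed under pivots.

*Step 5: $W$ is an exchange set.* Let $e\in W\setminus N$. If row $e$ is degenerate, then $C(e,N)$ is dependent, so it lies in no node. It is contained in $W$, by the definition of the blocks and by (4).

Otherwise we may assume that $N=\sigma\cup I$ and $e\in Z_\sigma$. Indeed, a nondegenerate row $e\in W$ at $\sigma\cup J+z$ has $e\in S$, and it is the same clique as row $z$ at $\sigma\cup J+e$. Now

$$C(e,N)=A(\sigma,e)\cup I^*+e\subseteq W,\qquad I^*=\{j\in I: I-j\text{ is a ray set}\}.$$

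By (∗∗), no node $\sigma_1\cup I_1$ contains $A(\sigma,e)+e$. Extend $M$ by an element $g$, using (M1) and the linear subclass of Step 1. Then $I^*+g$ is a circuit, while $J_1+g$ is a basis for every ray set $J_1$. So no node $\sigma_1\cup J_1+z_1$ contains $I^*$. By Step 4 there are no other nodes. ∎

**Theorem 7** *Two combinatorial types of polytopes have realizations with isomorphic SA-graphs iff they can be written as*

$$Q\times F(H_1)\times\dots\times F(H_q)\quad\text{and}\quad Q\times F(H'_1)\times\dots\times F(H'_q).$$

*Here $Q$ is a polytope, possibly a point, and $q\ge0$. For each $l$, $H_l$ and $H'_l$ are 2-connected series-parallel networks with isomorphic cycle matroids, whose arcs correspond one-to-one to the facets of their flow polytopes.*

**Proof.** Let $P$ and $P'$ be minimal, with isomorphic SA-graphs. By Theorem 5 we may assume that they have the same variables and nodes. Let $W$ be the union of all exchange sets. It is a factor that carries a matroid, and the components $W_1,\dots,W_q$ of this matroid are factors as well.

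By Theorem 6, at every node the same variables of $E\setminus W$ vanish in $P$ and in $P'$. So this factor gives the same combinatorial type $Q$ in both polytopes.

Each $W_l$ carries a matroidal family, since every variable lies in some nodes but not in all. This family has more than one vertex, since otherwise the variables of $W_l$ would vanish on the whole polytope. Theorem 4(a), applied in $P$ and in $P'$, gives networks $H_l$ and $H'_l$ with the same spanning trees. It also identifies the vertex-facet incidences of this factor with those of $F(H_l)$ and $F(H'_l)$.

Conversely, every spanning tree of a series-parallel network is a feasible basis of its flow polytope, because its $s$–$t$ path is directed. So $F(H_l)$ and $F(H'_l)$ have the same feasible bases, and so do the two products. ∎

The flow polytope of a 2-connected network is a join, so it is simple only if it is a simplex. Hence a polytope that has, combinatorially, no non-simple series-parallel flow polytope as a Cartesian factor is determined by its SA-graph among all polytopes of all dimensions.

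Up to dimension four, the flow polytopes of 2-connected networks are the simplices, the square pyramid, and the pyramids over a cube, a triangular prism and a square pyramid. Only the last two agree in both dimension and number of facets, and they have 11 and 12 feasible bases. So the SA-graph determines the face lattice of every polytope of dimension at most four, and the example at the start of this section has the smallest possible dimension.
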